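# An obstruction to mean-square boundedness of integrator chains under bounded finite-history control with multiplicative sensor noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether mean-square boundedness by bounded controls survives when multiplicative channel noise also acts on the sensors. The plant is a chain of $d$ integrators with nondegenerate Gaussian noise, and every sensor sees the end of the chain. The sensor gains are independent and have regular densities, for instance uniform on $[1-\delta,1+\delta]$. For $d\ge3$ we prove that the state tends to infinity almost surely under every bounded policy that depends only on time and on a fixed number of recent measurements. This holds for every control authority, every history length and every $\delta>0$. The threshold is exact: for $d\le2$, a stabilizable plant with positive sensor gains and bounded control gains of nonzero mean can be kept mean-square bounded using two measurements and a large enough authority.

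## 1. Introduction

A networked control loop has two links, one from the sensors to the controller and one from the controller to the actuators. Fading, packet loss and relative quantization error on either link are commonly described by random gains that multiply the transmitted signal. If the inputs also obey a hard bound, the first question is whether the state can be kept bounded in mean square at all.

Without noise, bounded inputs stabilize every stabilizable plant of spectral radius at most one [Yang et al., 1997]. With unbounded process noise, mean-square boundedness was obtained for Lyapunov stable plants by Ramponi et al. [2010]. Chatterjee et al. [2010] extended this to a control link that multiplies each input by a random gain, using policies that depend on the last $k$ states. Later work on Lyapunov stable plants allowed arbitrarily small authority for zero-mean noise [Chatterjee et al., 2012], also under packet drops [Mishra et al., 2018], and allowed additive measurement noise [Hokayem et al., 2012]. Chatterjee et al. [2010] single out two restrictions of their result: Lyapunov stability is stronger than spectral radius one, and the sensor link is noiseless.

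The closest negative result that we know is due to Ding et al. [2019]. They show that a scalar plant observed through a continuous random gain cannot be stabilized if its exponential growth rate is large enough. Cetinkaya and Kishida [2021] give conditions under which inputs of bounded average power cannot bound the second moment of a continuous-time stochastic plant. Chains of three or more integrators are known to defeat saturated *linear* feedback [Fuller, 1969; Sussmann and Yang, 1991], but nonlinear feedback overcomes that obstacle.

We show that the two restrictions above cannot be removed together. We work under the following specification:

- the plant is a chain of $d$ integrators with nondegenerate Gaussian noise;
- every sensor sees the end of the chain, and the readings are multiplied by independent gains with regular densities;
- the input is a bounded, possibly nonlinear and time-varying, function of the last $k$ measurements.

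For $d\ge3$ the state then diverges almost surely. Unlike the result of Ding et al., ours restricts the authority and the history. In exchange it needs no exponential growth and holds for arbitrarily small sensor noise, so no condition of the form "small noise-to-signal ratio and large authority" can restore boundedness. To our knowledge this obstruction is new. Three complementary constructions show that the chain length, the sensor hypotheses and the finite history each matter.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $z^{(i)}$ for the entries of a vector $z$, $e_1,\dots,e_d$ for the standard basis, and $\odot$ for the entrywise product. The shift matrix $S$ is defined by $Se_1=0$ and $Se_j=e_{j-1}$ for $j\ge2$.

The model is set up in §2, the results are stated in §3, and §4 contains the proofs.

## 2. Problem Setup

We study the system
$$
x_{t+1}=Ax_t+B(\nu_t\odot u_t)+w_t,\qquad y_t=\gamma_t\odot Cx_t,\qquad x_0=\bar x. \tag{2.1}
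$$
Here $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and $C$ has rows $c_1,\dots,c_q$. The vectors $\nu_t$ and $\gamma_t$ are the unobserved gains of the control link and the sensor link. The dynamics of Chatterjee et al. [2010] correspond to $C=I$ and $\gamma_t\equiv(1,\dots,1)$.

An *admissible $k$-history dependent policy* with authority $U_{\max}$ is a sequence of Borel maps $\pi_t$ with
$$
u_t=\pi_t(y_{t-k+1},\dots,y_t),\qquad \|u_t\|\le U_{\max},
$$
where $y_s:=y_0$ for $s<0$. This is their policy class, with measurements in place of states.

**Problem 2.1.** Decide whether there are $k$, $U_{\max}$ and an admissible $k$-history dependent policy such that $\sup_t\mathsf E_{\bar x}\|x_t\|^2<\infty$ for every $\bar x$.

The following hypotheses are in force throughout.

**Assumption 2.2.**

(i) $A$ is similar to a single Jordan block with eigenvalue $1$.

(ii) The $w_t$ are i.i.d. centered Gaussian vectors with positive definite covariance $\Sigma$.

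(iii) The $\nu_t$ are i.i.d. and bounded, the $\gamma_t$ are i.i.d., and the three sequences are mutually independent. ◇

We choose coordinates in which $A=e^S$, and transform $B$, $C$ and $\Sigma$ accordingly. In these *chain coordinates* $x^{(1)}$ is the position, $x^{(2)}$ the velocity, and so on. The eigenvector of $A$ is $e_1$.

## 3. Main Results

The lower bound needs two hypotheses on the sensors.

**Assumption 3.1.**

(iv) Every sensor sees the position: $c_ie_1\neq0$ for $i=1,\dots,q$.

(v) The entries of $\gamma_0$ are independent, and $\gamma_0^{(i)}$ has a density $f_i$ such that $s\mapsto|s|f_i(s)$ has bounded variation on $\mathbb R$. ◇

Condition (iv) holds for almost every $C$. Condition (v) holds for uniform, Gaussian, Rayleigh and lognormal gains.

**Proposition 3.2.** *Let $d\ge3$, and let Assumptions 2.2 and 3.1 hold. For every $k$, every $U_{\max}<\infty$, every admissible $k$-history dependent policy and every $\bar x$,*
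$$
\|x_t\|\longrightarrow\infty\quad\text{almost surely.}
$$
*Moreover, for each $\varepsilon>0$ we have $\mathsf E_{\bar x}\|x_t\|^2\ge t^{(d+1)/2-\varepsilon}$ for all large $t$.*

**Example 3.3.** In the original coordinates, take
$$
A=\begin{bmatrix}0&1&0\\0&0&1\\1&-3&3\end{bmatrix},\qquad B=C=\Sigma=I,
$$
with a perfect control link and $\gamma_t$ uniform on $[1-\delta,1+\delta]^3$. Every coordinate is actuated, and every coordinate is measured with relative error at most $\delta$. The eigenvector is $(1,1,1)^{\mathsf T}$, so Proposition 3.2 applies for every $\delta>0$. In contrast, for $\delta\le1/5$ the unbounded feedback $u_t=-Ay_t$ keeps the state mean-square bounded, because $\delta\|A\|<1$. △

The positive results use the usual hypotheses on the actuators instead.

**Assumption 3.4.**

(iv′) The pair $(A,B)$ is stabilizable, and no entry of $\mathsf E\nu_0$ vanishes. ◇

**Proposition 3.5.** *Let Assumptions 2.2 and 3.4 hold. There is $\delta_0>0$, independent of the law of $\gamma_0$, such that in each case below some policy of finite authority achieves $\sup_t\mathsf E_{\bar x}\|x_t\|^2<\infty$ for every $\bar x$.*

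(a) *If $d\le2$, $c_1e_1\ne0$ and $\gamma^{(1)}_0>0$ almost surely, a $2$-history dependent policy does so.*

(b) *If $C=I$ in chain coordinates and $|\gamma_0^{(i)}-1|\le\delta_0$ for all $i$, a $1$-history dependent policy does so. This includes noiseless state feedback.*

(c) *If $c_1e_1\neq0$ and $|\gamma_0^{(1)}-1|\le\delta_0$, a policy using the entire measurement history does so.*

Thus, under Assumptions 2.2, 3.1 and 3.4 and with positive sensor gains, **Problem 2.1 is solvable if and only if $d\le2$.** Part (b) also shows that the basis in which the state is transmitted matters once the sensor link is noisy.

**Remark 3.6.** Here is a heuristic for the threshold. A state that needs $N$ steps to be steered home typically has position of order $N^d$. The process noise expands phase volume there at a rate of order $N^{-2}$. A finite window of measurements barely notices a displacement of order one, so the feedback contracts volume at a rate of only about $N^{-d}$. Expansion wins when $d\ge3$. Hairer [2009] analyses a similar competition between heating and weak dissipation for a fixed oscillator system. ◁

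**Remark 3.7.** Proposition 3.2 does not cover gains with atoms, such as Bernoulli drops, or controllers with an internal state. We also do not classify plants with several Jordan blocks. ◁

## 4. Proofs of Propositions 3.2 and 3.5

To prove Proposition 3.2 we discard ("kill") some trajectories, so that the remaining ones never contract phase volume. We show that the density of the survivors decays at a rate independent of the policy. We then use this decay to show that many trajectories are never killed.

Several classical ideas enter. The killing rule is that of Metropolis et al. [1953]. The decay argument follows Nash [1958], with overlapping transition laws as in Lovász and Simonovits [1993] and a translation argument as in Coulhon and Saloff-Coste [1993]. Lemma 4.7 uses the normalized maximum likelihood of Shtarkov [1987]. Ding et al. [2019] also prove instability through a density bound, in their case for a conditional density.

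The letter $K$ denotes constants that may change from line to line. In §§4.1–4.4 they depend on the model, $k$ and $U_{\max}$, but never on the policy, the time or the scale. The same holds for the threshold implicit in the word "large". A time shift of an admissible policy is admissible, so all estimates hold from any starting time. In those subsections we assume the hypotheses of Proposition 3.2, except that (4.1) and Lemma 4.1 use only $A=e^S$.

### 4.1. Scaling and killing

Put
$$
D_\ell:=\operatorname{diag}(\ell^d,\dots,\ell),\qquad |x|_\ell:=\|D_\ell^{-1}x\|,\qquad Q:=d(d+1)/2 .
$$
Then $\det D_\ell=\ell^Q$ and $D_\ell^{-1}A^sD_\ell=e^{sS/\ell}$. For $\ell\ge1$ we have $\ell|x|_\ell\le\|x\|\le\ell^d|x|_\ell$. Hence every sequence $(z_s)$ satisfies
$$
|z_s-A^sz_0|_\ell\le \frac{K}{\ell}\sum_{r<s}\|z_{r+1}-Az_r\| \tag{4.1}
$$
for $s$ up to any fixed multiple of $\ell$, with $K$ depending on that multiple.

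**Lemma 4.1.** *For every integer $\ell\ge1$ and $z\in\mathbb R^d$ there are $v_0,\dots,v_{\ell-1}$, linear in $z$, such that the path $h_0=z$, $h_{s+1}=Ah_s+v_s$ satisfies $h_\ell=0$ and $\|v_s\|+|h_s|_\ell\le K|z|_\ell$. Given $\beta\in\mathbb R^d$ with $\beta^{(d)}=1$, for large $\ell$ the $v_s$ can be taken to be multiples of $\beta$.*

*Proof.* Let $\chi(r):=e^{-rS}e_d$ and
$$
\chi_s:=\ell D_\ell^{-1}A^{-s-1}\beta=\chi(s/\ell)+O(1/\ell).
$$
The matrix $\Gamma_\ell:=\ell^{-1}\sum_{s<\ell}\chi_s\chi_s^{\mathsf T}$ converges to $\int_0^1\chi\chi^{\mathsf T}dr$, which is positive definite. For large $\ell$ take $v_s=-\beta\chi_s^{\mathsf T}\Gamma_\ell^{-1}D_\ell^{-1}z$ and use (4.1). For the finitely many other $\ell$, take $v_0=-Az$ and $v_s=0$ afterwards. ∎

For $a\ne0$, the density of $a\gamma_0^{(i)}$ is $g_i(y\mid a)=|y|^{-1}\Phi_i(y/a)$, where $\Phi_i(s):=|s|f_i(s)$. Let $I$ be an interval whose endpoints $a,b$ have the same sign. The oscillation of $g_i(y\mid\cdot)$ on $I$ is at most $|y|^{-1}$ times the variation of $\Phi_i$ on $y/I$. Fubini's theorem gives
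$$
\int\Bigl(\sup_I g_i(y\mid\cdot)-\inf_I g_i(y\mid\cdot)\Bigr)dy\le K|\log(b/a)| . \tag{4.2}
$$
Let $g(y\mid x):=\prod_ig_i(y^{(i)}\mid c_ix)$, taken to be $0$ if some $c_ix=0$. Let $\overline g$ and $\underline g$ be the supremum and infimum of $g(y\mid x')$ over $\|x'-x\|\le r$. By (4.2),
$$
\min\Bigl\{1,\int(\overline g-\underline g)\,dy\Bigr\}\le Kr\sum_i|c_ix|^{-1}. \tag{4.3}
$$

The pair $\xi_t:=(x_t,\eta_t)$, where $\eta_t:=(y_t,\dots,y_{t-k+1})$, is a time-inhomogeneous Markov chain. For $\eta=(\eta^0,\dots,\eta^{k-1})$ define
$$
G_x(\eta):=\prod_{j=0}^{k-1}g(\eta^j\mid A^{-j}x),\qquad \mu(dx,d\eta):=G_x(\eta)\,dx\,d\eta .
$$
The $x$-marginal of $\mu$ is Lebesgue measure. Using auxiliary randomness, we declare that the transition into time $t+1$ *passes* with probability
$$
\min\bigl\{1,\;G_{A^{-1}x_{t+1}}(\eta_t)/G_{x_t}(\eta_t)\bigr\},
$$
and that it fails if the denominator vanishes. These tests do not affect the plant. The *killed chain* is sent to a cemetery state at the first failure.

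Let $\mathfrak F_s$ record everything up to and including $x_s$ and the test into time $s$, but not $y_s$. Let $\mathcal C$ be the family of rows $c_iA^j$ with $0\le j\le k$. Each $c\in\mathcal C$ has $ce_1\ne0$. Put
$$
V_H(x):=\sum_{c\in\mathcal C}\min\{1,H/|cx|\},\qquad V:=V_1 .
$$

**Lemma 4.2.** (a) *One step of the killed chain maps $\mu$ to a measure at most $\mu$.*

(b) *Given $\mathfrak F_s$, the transition into time $s+k$ fails with probability at most $KV(x_s)$.*

*Proof.* (a) For fixed $\eta_t,\nu_t,w_t$, the map $x_t\mapsto\tilde x:=A^{-1}x_{t+1}$ is a translation. The passing mass therefore has density at most $G_{\tilde x}(\eta_t)$ in the variables $(\tilde x,\eta_t)$. Now apply $A$, which has determinant one, drop the oldest measurement, and draw the new one. These operations preserve $\mu$.

(b) Condition also on $w_s,\dots,w_{s+k-1}$ and on the control gains. Put $r:=K(1+\sum_{j<k}\|w_{s+j}\|)$. For $0\le j<k$, the three points
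$$
x_{s+j},\qquad A^{j-k+1}x_{s+k-1},\qquad A^{j-k}x_{s+k}
$$
lie within distance $r$ of $A^jx_s$, whatever the measurements are. Let $\overline g_j$ and $\underline g_j$ be the envelopes over that ball. The probability of passing is at least $\prod_j\int\underline g_j^2/\overline g_j\,dy$, and
$$
\int\underline g_j^2/\overline g_j\ge\int(2\underline g_j-\overline g_j)\ge1-2\int(\overline g_j-\underline g_j).
$$
By (4.3), the failure probability is at most $Kr\sum_{c\in\mathcal C}|cx_s|^{-1}$. Average over the noise and take the minimum with $1$. ∎

If the chain starts at time $0$ from $x$ with $\eta_0\sim G_x$, the same proof gives (b) unconditionally for $-k<s\le0$, with $x_s:=A^sx$.

### 4.2. Decay of the density

For a constant $\alpha$, define the region in which the position dominates:
$$
\mathcal K_\ell:=D_\ell\bigl\{z:\ |z^{(1)}|\ge\alpha(1+\|Sz\|)\bigr\}.
$$

**Lemma 4.3.** *There are $\alpha,p_0>0$ and an integer $\ell_0$ such that the following hold for all integers $\ell\ge\ell_0$ and all $x\in\mathcal K_\ell$.*

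(a) *Let $|x'-x|_\ell\le\ell^{-1/2}$, and let $\eta,\eta'$ be arbitrary. The laws of the unkilled chain after $\ell$ steps from $(x,\eta)$ and from $(x',\eta')$ dominate a common measure of mass $p_0$.*

(b) *Started from $x$ with $\eta\sim G_x$, the chain is killed within $\ell$ steps with probability at most $p_0/8$.*

*Proof.* Start at time $0$, and let $\mathcal W_s:=\{\sum_{0\le r<s}\|w_r\|\le2\ell\,\mathsf E\|w_0\|\}$. Then $\mathsf P(\mathcal W_\ell)\to1$ as $\ell\to\infty$. Write $z=D_\ell^{-1}x$. By (4.1), for $-k<s\le\ell$ and $c\in\mathcal C$ we have on $\mathcal W_s$
$$
|cx_s|\ge\ell^d\bigl(|ce_1||z^{(1)}|-K(1+\|Sz\|)\bigr)\ge\alpha\ell^d/K, \tag{4.4}
$$
provided $\alpha$ is large. The constants here do not depend on $\alpha$.

(a) Run a second copy from $(x',\eta')$ with the same control gains and with process noise $w_s+v_s$. At each step, couple the two new measurements maximally. The difference $\Delta_s:=x'_s-x_s$ obeys
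$$
\Delta_{s+1}=A\Delta_s+b_s+v_s,\qquad b_s:=B\bigl(\nu_s\odot(u_s'-u_s)\bigr).
$$
Here $\|b_s\|\le KJ_s$, where $J_s:=\mathbf 1\{\eta_s\ne\eta'_s\}$.

We take $v$ to be a sum of inputs from Lemma 4.1. One of them steers $\Delta_0$ to zero during $[0,\ell]$. For each $s<\ell$, another steers $A^{-1}b_s$ to zero during $[s,\ell]$. Then $v_s$ is determined before $w_s$ is drawn, and $\Delta_\ell=0$. Moreover,
$$
\|\Delta_s\|\le K\ell^{d-1/2}+K\ell^{d-1}\sum_{r<s}J_r,\qquad
\|v\|_2\le K+K\sum_{s<\ell}\frac{J_s}{\sqrt{\ell-s}},
$$
where $\|v\|_2^2:=\sum_s\|v_s\|^2$.

Let $\bar p:=\max_{1\le s\le\ell}\mathsf P(y_s\ne y'_s,\ \mathcal W_s)$. Then $\mathsf E[J_s;\mathcal W_s]\le\mathbf 1\{s<k\}+k\bar p$. By (4.3) and (4.4),
$$
\bar p\le K\alpha^{-1}(\ell^{-1/2}+\bar p).
$$
Fix $\alpha$ so large that this forces $\bar p\le\ell^{-1/2}$. It follows that $\mathsf E[\|v\|_2;\mathcal W_\ell]\le K$ and $\mathsf E[J_\ell;\mathcal W_\ell]\to0$. So there is a constant $K_1$ such that, for large $\ell$, the event $\{\xi_\ell=\xi'_\ell,\ \|v\|_2\le K_1\}$ has probability at least $3/4$.

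Switch $v$ off as soon as its accumulated norm would exceed $K_1$. This changes nothing on that event. Let $\phi$ be the density of $w_0$, and put $\mathcal L:=\prod_s\phi(w_s+v_s)/\phi(w_s)$. Under $\mathcal L\cdot\mathsf P$ the second copy is a true closed loop. Also $\mathsf E\mathcal L^{-1}\le\exp(\|\Sigma^{-1}\|K_1^2)$.

Choose $p_0\le1/2$ such that $\mathsf P(\mathcal L<2p_0)\le1/4$. Both laws dominate the measure
$$
2p_0\,\mathsf P(\xi_\ell=\xi'_\ell\in\cdot\,,\ \mathcal L\ge2p_0),
$$
whose mass is at least $p_0$.

(b) By Lemma 4.2(b) and (4.4), the probability is at most $\mathsf P(\mathcal W_\ell^c)+K\ell^{1-d}$, which tends to zero. ∎

Let $P_{s,t}$ be the operator that propagates $\mu$-densities of the killed chain from time $s$ to time $t$. By Lemma 4.2(a), $P_{s,t}1\le1$. Since $P_{s,t}$ also does not increase mass, it is a contraction on $L^2(\mu)$. Norms of functions below are $L^2(\mu)$ norms.

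**Lemma 4.4.** *There are an integer $M$ and a constant $r_1$ with the following property. Let $\ell\ge\ell_0$ and $L\ge1$ be integers, let $0\le F\in L^2(\mu)$, and let $\Omega\subset\{(x,\eta):|x|_\ell\ge r_1\}$ be measurable. Then*
$$
\int_\Omega F^2d\mu\le KL^2\bigl(\|F\|^2-\|P_{t,t+M\ell}F\|^2\bigr)+K\,\frac{\mu(\Omega)}{\ell^Q}\Bigl(\frac{\sqrt\ell}L\Bigr)^d\|F\|^2 .
$$

*Proof.* Take $t=0$. Let $F_s:=P_{0,s}F$, extended by zero to the cemetery. For the killed chain put $\mathcal D_s(\xi):=\mathsf E_\xi(F(\xi)-F_s(\xi_s))^2$. Expanding the square gives
$$
\int\mathcal D_s\,d\mu=\|F\|^2-2\|F_s\|^2+\int F_s^2\,P_{0,s}1\,d\mu\le\|F\|^2-\|F_s\|^2. \tag{4.5}
$$

*Step 1: weights over $\mathcal K_\ell$.* Call $\xi$ *regular* if the chain started from $\xi$ is killed within $\ell$ steps with probability at most $p_0/4$. By Lemma 4.3(b), for $x\in\mathcal K_\ell$ the regular points over $x$ have $G_x$-probability at least $1/2$.

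If $\xi$ is not regular, then $F(\xi)^2\le K\mathcal D_\ell(\xi)$. If $\xi,\xi'$ are regular and as in Lemma 4.3(a), their killed laws share mass $p_0/2$. Hence
$$
(F(\xi)-F(\xi'))^2\le K\bigl(\mathcal D_\ell(\xi)+\mathcal D_\ell(\xi')\bigr).
$$

The set $\mathcal H:=D_\ell\{z:z^{(1)}\ge\alpha\|Sz\|,\ \|z\|\le\ell^{-1/2}\}$ has volume at least $\ell^{Q-d/2}/K$. Given $\xi^0=(x,\eta)$ with $x\in\mathcal K_\ell$, draw $h$ uniformly from $\operatorname{sign}(x^{(1)})\mathcal H$. Then $x+jh\in\mathcal K_\ell$ for all $j\ge0$. For $1\le j\le L$, draw $\xi^j$ over $x+jh$ from $G_{x+jh}$ conditioned on regularity. Whether or not $\xi^0$ is regular,
$$
F(\xi^0)^2\le2F(\xi^L)^2+KL\sum_{j=0}^L\mathcal D_\ell(\xi^j).
$$
The conditioned laws are at most $2G_{x+jh}$, and $x+Lh$ is uniform on a set of volume $L^d\operatorname{vol}\mathcal H$. Integrate against $\psi\,d\mu$, where $0\le\psi\le1$ is supported over $\mathcal K_\ell$. By (4.5),
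$$
\int\psi F^2d\mu\le KL^2\bigl(\|F\|^2-\|F_\ell\|^2\bigr)+K\ell^{-Q}\Bigl(\frac{\sqrt\ell}L\Bigr)^d\|F\|^2\int\psi\,d\mu. \tag{4.6}
$$

*Step 2: transport into $\mathcal K_\ell$.* For $z\ne0$, the first entry of $e^{jS}z$ is a nonzero polynomial in $j$ of higher degree than the other entries. By compactness of the unit sphere there is $M$ such that
$$
\max_{0\le j<M}\bigl(|(e^{jS}z)^{(1)}|-\alpha\|Se^{jS}z\|\bigr)\ge\|z\|/K\qquad\text{for all }z.
$$
Take $r_1$ large. By (4.1) and Markov's inequality, $\Omega$ splits into sets $\Omega_0,\dots,\Omega_{M-1}$ such that, from each $\xi\in\Omega_j$, the unkilled chain has $x_{j\ell}\in\mathcal K_\ell$ with probability at least $1/2$. For such $\xi$,
$$
\tfrac12F(\xi)^2\le2\mathcal D_{j\ell}(\xi)+2\,\mathsf E_\xi\bigl[F_{j\ell}(\xi_{j\ell})^2;\ x_{j\ell}\in\mathcal K_\ell\bigr].
$$
Integrate over $\Omega_j$. The last expectation becomes $\int\psi F_{j\ell}^2\,d\mu$, where $\psi:=\mathbf 1_{\mathcal K_\ell}P_{0,j\ell}\mathbf 1_{\Omega_j}$. This weight satisfies $\psi\le1$ and $\int\psi\,d\mu\le\mu(\Omega)$. Apply (4.5) to the first term and (4.6), from time $j\ell$, to the second. Since $\|F_s\|$ is nonincreasing, summing over $j$ finishes the proof. ∎

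Fix $r_0\ge1$ so large that $\min_i|c_ix|\ge r_0$ implies $|x|_{\ell_0}\ge r_1$. Let $\tau$ be the first time $t$ at which either the transition into $t$ fails or $\min_i|c_ix_t|<r_0$. Lemma 4.2(b), together with Markov's inequality for $\|x_{t+k}-A^kx_t\|$, gives
$$
\mathsf P(\tau=t+k\mid\mathfrak F_t)\le KV(x_t). \tag{4.7}
$$
For $X\in\mathbb R$, let $\mu_X$ be the restriction of $\mu$ to $\{x\in Xe_1+[0,1]^d\}$. This is a probability measure.

**Lemma 4.5.** *Let $0<\varepsilon<1$ and $\xi_0\sim\mu_X$. For all $t\ge t_\varepsilon$ and all Borel $\psi:\mathbb R^d\to[0,1]$,*
$$
\mathsf E[\psi(x_t);\ \tau>t]\le t^{-Q/2+\varepsilon}\int\psi\,dx+t^{-3}.
$$
*The threshold $t_\varepsilon$ depends neither on $X$ nor on the policy.*

*Proof.* Let $\rho_s$ be the $\mu$-density of $\mathsf P(\xi_s\in\cdot\,,\ \tau>s)$. Put $\Lambda:=t^{1/2-\varepsilon/Q}$ and $F_s:=(\rho_s-\Lambda^{-Q})_+$. Then $\|F_0\|\le1$ and $\mu(F_s>0)\le\Lambda^Q$. Since $P_{s,s'}1\le1$, we also have $F_{s'}\le P_{s,s'}F_s$ for $s'\ge s$.

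Fix $s$. Partition $\{F_s>0\}$ according to the largest $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$ with $\ell\le\Lambda$ and $|x|_\ell\ge r_1$. There are at most $n:=\lceil\log_2\Lambda\rceil+1$ pieces. The piece with label $\ell$ has measure at most $K\ell^Q$, because either $|x|_{2\ell}<r_1$ on it or $\Lambda<2\ell$.

Some piece carries a fraction at least $1/n$ of $\|F_s\|^2$. Apply Lemma 4.4 to it with $L=\lceil K'n\sqrt\ell\,\rceil$. For a large constant $K'$, the last term in that lemma is at most $\|F_s\|^2/(2n)$. Hence
$$
\|F_{s+M\ell}\|^2\le\Bigl(1-\frac1{Kn^3\ell}\Bigr)\|F_s\|^2\le\exp\Bigl(-\frac{M\ell}{Kn^3\Lambda^2}\Bigr)\|F_s\|^2 .
$$
Iterating, and using that $\|F_s\|$ is nonincreasing, we obtain
$$
\|F_t\|^2\le\exp\Bigl(-\frac{t-M\Lambda}{Kn^3\Lambda^2}\Bigr).
$$
Thus $\int F_t\,d\mu\le\Lambda^{Q/2}\|F_t\|\le t^{-3}$ for large $t$. Finally, $\rho_t\le\Lambda^{-Q}+F_t$. ∎

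### 4.3. Zero crossings

A reading close to zero is very precise, so $V$ is large near the hyperplanes $cx=0$. The next lemma shows that a distant trajectory makes few fast passages near these hyperplanes. The lemma after it shows that no policy can aim those passages accurately.

**Lemma 4.6.** *There is $K_0$ with the following property. Let $\ell\ge K_0$ and $b\ge1$. Suppose that $|z_0|_\ell\ge K_0b$ and that $\|z_{s+1}-Az_s\|\le b$ for $s<2\ell$. Then for $R\ge K_0b$, $h>0$ and $c\in\mathcal C$,*
$$
\#\{0\le s\le2\ell:\ \|Sz_s\|\ge R,\ |cz_s|\le h\}\le K(1+h/R).
$$

*Proof.* Continue the sequence beyond $2\ell$ by $z_{s+1}=Az_s$. Put $p_0(s):=cz_s$ and $p_{i+1}(s):=p_i(s+1)-p_i(s)$. For $i<d$ we have $p_i(s)=c(A-I)^iz_s+O(b)$. The rows $c(A-I)^i$ form an upper triangular matrix whose diagonal entries all equal $ce_1$. For large $K_0$ this has two consequences.

First, $\|Sz_s\|\ge R$ implies $\max_{1\le i<d}|p_i(s)|\ge R'$, where $R':=R/K$.

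Second, let $\hat z:=D_\ell^{-1}z_0/|z_0|_\ell$, a unit vector. By (4.1),
$$
\Bigl(\frac{p_i(s)}{\ell^{d-i}|z_0|_\ell}\Bigr)_{0\le i<d}=(ce_1)\,e^{sS/\ell}\hat z+O(1/K_0).
$$
On $[0,2]$ the curve $r\mapsto e^{rS}\hat z$ is Lipschitz and has norm bounded above and below, uniformly in $\hat z$. So $[0,2\ell]$ splits into at most $K$ intervals with the following property. On each of them, some $p_j$ has constant sign and $|p_i|\le K\ell^{j-i}|p_j|$ for all $i<d$. Fix one such interval.

If $j=0$, a counted time has $h\ge|p_0(s)|\ge\ell R'/K$. The count is therefore either zero or at most $2\ell+1\le Kh/R$.

If $j\ge1$, descend from $p_j$ to split the interval into at most $2^d$ parts, on each of which $p_0,\dots,p_{j-1}$ are monotone. For a counted time $s$, let $i\ge1$ be the least index with $|p_i(s)|\ge R'$. Then $i\le j$, because $|p_{i'}|\le|p_j|$ for $i'>j$.

- If $i=1$, then $|p_0(s)|\le h$ and $p_0$ moves by at least $R'$ in that step. This happens at most $1+2h/R'$ times in each part.
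- If $i\ge2$, then $|p_{i-1}(s)|<R'$ and $p_{i-1}$ moves by at least $R'$. For each $i$, this happens at most three times in each part. ∎

**Lemma 4.7.** *Fix $M_0\ge1$. Let $T\ge1$ and $4\le H\le\ell^{d-1/2}$, and define*
$$
\mathcal E_t:=\Bigl\{\sum_{s=T}^tV_H(x_s)\le M_0\ \text{ and }\ \min_i|c_ix_s|\ge1\text{ for }T\le s\le t\Bigr\}\in\mathfrak F_t .
$$
*Then, with $K$ depending also on $M_0$,*
$$
\sum_{t=T+\ell}^{T+2\ell}\mathsf E[V(x_t);\ \mathcal E_t]\le K(\log H)^K/H .
$$

*Proof.* Let $\upsilon(a):=\min\{1,1/|a|\}\mathbf 1\{|a|\le H\}$. Then $V(x)\le V_H(x)/H+\sum_{c\in\mathcal C}\upsilon(cx)$. The first term contributes at most $M_0/H$ in total. It remains to treat $\upsilon(cx_t)$ for each $c\in\mathcal C$.

Put $H':=H/(K_1\log H)$. By Lemma 4.1 and $Ae_1=e_1$, there is a deterministic path $h_{s+1}=Ah_s+v_s$ with $h_T=0$ and $h_s=H'e_1$ for $s\ge T+\ell$. It satisfies $\|h_s\|\le KH'$ and $\sum_s\|v_s\|^2\le KH'^2\ell^{1-2d}$. For a large constant $K_1$, therefore,
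$$
\sum_sv_s^{\mathsf T}\Sigma^{-1}v_s\le1,\qquad \max_{c\in\mathcal C}|ch_s|\le\frac H{4\log H}.
$$
The first inequality lets us realize the noise in this window as $w_s=w'_s+\theta v_s$, where $\theta$ is a standard normal variable independent of the Gaussian vector $w'$.

Condition on $\mathfrak F_T$, on $w'$ and on the control gains. Then $x_s=a_s+\theta h_s$, where $a_s$ is a function of $y_T,\dots,y_{s-1}$ alone. Given $\theta$, the measurements have joint density $\prod_sg(y_s\mid a_s+\theta h_s)$.

Since $V\le V_H$, the event $|\theta|>\log H$ contributes at most $M_0\mathsf P(|\theta|>\log H)\le K/H$. On its complement, $|cx_s-ca_s|\le H/4$ for all $c\in\mathcal C$. There $\mathcal E_t$ implies
$$
\mathcal E'_t:=\Bigl\{\sum_{s=T}^tV_H(a_s)\le2M_0\Bigr\},
$$
an event that depends only on the measurements.

Define
$$
\hat g_s(y):=\prod_i\sup\bigl\{g_i(y^{(i)}\mid a):\ |a-c_ia_s|\le H/4,\ |a|\ge1\bigr\},\qquad Z_s:=\int\hat g_s\,dy .
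$$
By (4.2), the $i$th factor has integral at most $1+KH/|c_ia_s|$ if $|c_ia_s|>H$, and at most $K\log H$ otherwise. Hence $1\le Z_s\le(K\log H)^{KV_H(a_s)}$. On $\mathcal E'_t$ this gives $\prod_{s=T}^{t-1}Z_s\le K(\log H)^K$.

Let $\mathsf Q$ be the law under which the $y_s$ are drawn successively from the densities $\hat g_s/Z_s$. It does not involve $\theta$. Bound the measurement densities by $\hat g_s$ and the density of $\theta$ by $1$. For $t\ge T+\ell$ we get
$$
\mathsf E\bigl[\upsilon(cx_t);\ \mathcal E_t,\ |\theta|\le\log H\bigr]\le K(\log H)^K\,\mathsf Q\bigl(\mathcal E'_t,\ |ca_t|\le2H\bigr)\,\frac{\int\upsilon(a)\,da}{H'|ce_1|}.
$$
The last fraction is at most $K(\log H)^2/H$. Each $t$ with $|ca_t|\le2H$ has $V_H(a_t)\ge1/2$, so the $\mathsf Q$-probabilities sum over $t$ to at most $4M_0$. ∎

### 4.4. Proof of Proposition 3.2

*Step 1: killing is rare.* Let $\xi_0\sim\mu_X$, and let $T$ be large. Put
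$$
\ell:=\lceil T^{0.39}\rceil,\qquad H:=T^{0.64},\qquad R:=T^{0.65},\qquad b:=\log T,
$$
and
$$
\psi(x):=\mathbf 1\{\|Sx\|<R\}\sum_{c\in\mathcal C}\min\{1,H/|cx|\}\,\mathbf 1\{|cx|\le H\ell\}.
$$
The function $\psi$ is bounded. Since $ce_1\neq0$, we have $\int\psi\,dx\le KR^{d-1}H\log T\le R^d$. Consider three bad events.

1. Some $s\in[T,T+2\ell)$ has $\|x_{s+1}-Ax_s\|>b$. By the Gaussian tail bound, this has probability at most $T^{-1}$.
2. We have $\tau>T$ and $|x_T|_\ell<K_0b$. By Lemma 4.5 with $\varepsilon=0.01$, this has probability at most $Kb^dT^{0.01-0.11Q}+T^{-3}$.
3. We have $\sum_{s=T}^{T+2\ell}\psi(x_s)\mathbf 1\{\tau>s\}>1$. By Lemma 4.5 and Markov's inequality, this has probability at most $KT^{0.40+0.65d-Q/2}+KT^{-2}$.

Because $d\ge3$, both $0.01-0.11Q$ and $0.40+0.65d-Q/2$ are at most $-0.65$. The bad events thus have total probability at most $T^{-0.64}$.

Suppose that none of them occurs, and let $T\le t\le T+2\ell$ with $t<\tau$. We bound $\sum_{s=T}^tV_H(x_s)$. The terms with $|cx_s|>H\ell$ contribute at most $K$. The other terms with $\|Sx_s\|<R$ contribute at most $1$. By Lemma 4.6 with $h=2^jH$, the remaining terms contribute at most
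$$
K\sum_{0\le j\le1+\log_2\ell}2^{-j}\bigl(1+2^jH/R\bigr)\le K .
$$
So $\mathcal E_t$ holds with a constant $M_0$. By (4.7) and Lemma 4.7,
$$
\mathsf P(T+\ell+k\le\tau\le T+2\ell+k)\le T^{-0.64}+K\sum_{t=T+\ell}^{T+2\ell}\mathsf E[V(x_t);\mathcal E_t]\le T^{-0.63}.
$$
For large $N$, the interval $[N,2N]$ is covered by $KN^{0.61}$ such intervals with $T\ge N/2$. Hence $\mathsf P(N\le\tau\le2N)\le KN^{-0.02}$. Summing over dyadic $N$, we find $N_0$, independent of $X$ and of the policy, such that $\mathsf P(N_0\le\tau<\infty)\le1/4$.

For $-k<s\le N_0$, the quantity $\mathsf E\|x_s-Xe_1\|$ is bounded uniformly in $X$ and in the policy. So $\mathsf EV(x_s)\to0$ uniformly as $X\to\infty$. By Lemma 4.2(b) and the definition of $\tau$, also $\mathsf P(\tau<N_0)\to0$ uniformly. We can therefore fix $X$ such that $\mathsf P(\tau=\infty)\ge1/2$ for every policy.

*Step 2: survivors escape.* Lemma 4.5 gives $\mathsf P(\|x_t\|\le\sqrt t,\ \tau>t)\le Kt^{-1.4}$, which is summable. It also gives $\mathsf P(\|x_t\|\le t^{(d+1)/4-\varepsilon},\ \tau>t)\to0$ for $0<\varepsilon<1$. Starting from $\mu_X$, every policy therefore satisfies
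$$
\mathsf P(\|x_t\|\to\infty)\ge\tfrac12,\qquad \mathsf P\bigl(\|x_t\|\ge t^{(d+1)/4-\varepsilon}\bigr)\ge\tfrac14\quad\text{for large }t. \tag{4.8}
$$

*Step 3: arbitrary initial states.* Fix $r$, and condition on $\xi_t$ with $\|x_t\|\le r$. The inputs are bounded, and the Gaussian density is positive and continuous. Hence the joint density of $(x_{t+j},y_{t+j})_{j=1}^k$ is at least
$$
\underline\phi_r(x_{t+1},\dots,x_{t+k})\prod_{j=1}^kg(y_{t+j}\mid x_{t+j}),
$$
where $\underline\phi_r>0$ depends neither on $\xi_t$ nor on the policy. Integrating out the intermediate states shows that the law of $\xi_{t+k}$ dominates a fixed measure $\underline\mu_r$.

By Fubini's theorem, for $\mu$-almost every $(x,\eta)$ each function $g(\eta^j\mid\cdot)$ is positive on a set of positive volume. Therefore $\mu_X\ll\underline\mu_r$. So there is $\epsilon_r>0$ such that every measurable $\Psi$ with $0\le\Psi\le1$ and $\int\Psi\,d\mu_X\ge1/4$ has $\int\Psi\,d\underline\mu_r\ge\epsilon_r$.

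Apply this to the first bound in (4.8), for the policy shifted by $t+k$. We get
$$
\mathsf P\bigl(\|x_s\|\to\infty\ \big|\ \xi_0,\dots,\xi_t\bigr)\ge\epsilon_r\qquad\text{on }\{\|x_t\|\le r\}.
$$
By Lévy's zero–one law, the left side tends to zero almost surely on the event that $\|x_t\|\le r$ infinitely often. That event is therefore null for every $r$, which proves almost sure divergence.

In the same way, the second bound in (4.8) with $r=\|\bar x\|$ gives $\mathsf E_{\bar x}\|x_{t+k}\|^2\ge\epsilon_rt^{(d+1)/2-2\varepsilon}$ for large $t$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### 4.5. Proof of Proposition 3.5

We use the following published criterion.

**Proposition 4.8** [Pemantle and Rosenthal, 1999, Theorem 1]. *Let $(Y_t)$ be nonnegative and adapted, with $Y_0\le J$. Suppose that the conditional mean of $Y_{t+1}-Y_t$ is at most $-a<0$ on $\{Y_t>J\}$. Suppose also that its conditional $p$th absolute moment is uniformly bounded, for some $p>2$. Then $\sup_t\mathsf EY_t^r<\infty$ for $0<r<p-1$.*

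By stabilizability, the last row of $B$ is nonzero. Using one input only and rescaling it, we may assume that
$$
x_{t+1}=Ax_t+\beta\nu_tu_t+w_t,
$$
where $u_t$ and $\nu_t$ are scalar, $\beta^{(d)}=1$ and $\mathsf E\nu_t=1$. We write $\mathsf E_t$ for expectation given the past up to and including $x_t$ and $y_t$.

*Part (a).* For $d=1$, take $u_t=-\operatorname{sign}x_t$ and apply Proposition 4.8 to $|x_t|$.

For $d=2$, let $p_t:=c_1x_t/(c_1e_1)$. Its sign $s_t\in\{\pm1\}$, with $\operatorname{sign}0:=1$, can be read from $y_t^{(1)}$. Put $s_{-1}:=s_0$ and $j_t:=s_t-s_{t-1}$. For constants $a\ge2$ and $b>0$, define
$$
u_t:=-s_t-2aj_t,\qquad z_t:=x_t^{(2)}+2as_{t-1}-as_t,\qquad W_t:=\tfrac12z_t^2+|p_t|+b|j_t| .
$$
Let $\omega_t:=(\nu_t-1)u_t+w_t^{(2)}$ and $\omega'_t:=c_1(\beta\nu_tu_t+w_t)/(c_1e_1)$. Then
$$
z_{t+1}=z_t-s_t+\omega_t-aj_{t+1},\qquad p_{t+1}=p_t+z_t-as_t+2aj_t+\omega'_t .
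$$
In this part, $K$ is independent of $a$ and $b$, while $O(\cdot)$ may depend on them. Put
$$
\widetilde W:=\tfrac12(z_t-s_t+\omega_t)^2+s_tp_{t+1}.
$$

We claim that $W_{t+1}\le\widetilde W$ whenever $W_t$ is large and $\|w_t\|\le W_t^{1/4}$. If $s_{t+1}=s_t$, the two are equal. Otherwise $|p_t|+|p_{t+1}|=-s_tz_t+O(W_t^{1/4})$, which forces $s_tz_t\le-\sqrt{W_t}$. Then
$$
W_{t+1}-\widetilde W\le(2a-2)s_tz_t+O(W_t^{1/4})\le0,
$$
which proves the claim.

Next,
$$
\Delta:=\widetilde W-W_t=z_t\omega_t-a+\tfrac12(\omega_t-s_t)^2+s_t\omega'_t+(2a-b)|j_t| .
$$
For $W_t\ge1$ it follows that
$$
\mathsf E_t\Delta\le K-a+(Ka^2-b)|j_t|,\qquad \mathsf E_t\Delta^2\le K(1+a^2|j_t|)W_t+O(1),
$$
and that $\mathsf E_t|\Delta|^i=O(W_t^{i/2})$ for $i=3,4$. For $n\ge0$ and $Y:=W_t+n$, we get
$$
\mathsf E_t(Y+\Delta+1)^4-Y^4\le Y^3\bigl(K-4a+(Ka^2-4b)|j_t|\bigr)+O(Y^{5/2}).
$$
Choose $a$, and then $b$, so that the bracket is at most $-1$.

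On the event $\|w_t\|>W_t^{1/4}$, replacing $\widetilde W$ by $W_{t+1}$ changes the fourth power by $O(Y^3(1+\|w_t\|)^{16})$. The expectation of this error over that event is $o(Y^3)$ as $W_t\to\infty$. So there is $J\ge W_0$ such that
$$
\mathsf E_t(W_{t+1}+n+1)^4\le(W_t+n)^4\qquad\text{on }\{W_t>J\},\text{ for all }n\ge0.
$$

Iterating this inequality gives, uniformly in $s<t$,
$$
\mathsf E\bigl[(W_t+t-s)^4;\ W_s\le J<\min(W_{s+1},\dots,W_t)\bigr]=O(1).
$$
Sum over the last time $s$ at which $W_s\le J$. This yields $\mathsf EW_t^2\le J^2+O(\sum_{n\ge1}n^{-2})$. Finally, $\|x_t\|^2=O(1+W_t^2)$.

*Part (b).* We use the controllability function of Korobov [1979]. With $\chi$ as in Lemma 4.1, put $\Gamma:=\int_0^\infty e^{-r}\chi\chi^{\mathsf T}dr$ and $N:=\operatorname{diag}(d,\dots,1)$. Since $\chi'=-S\chi$ and $r\chi'=(N-I)\chi$, integration by parts gives
$$
S\Gamma+\Gamma S^{\mathsf T}=e_de_d^{\mathsf T}-\Gamma,\qquad N\Gamma+\Gamma N=\int_0^\infty(1+r)e^{-r}\chi\chi^{\mathsf T}dr>0 .
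$$
By the second identity, each $x\ne0$ has a unique $\Theta(x)>0$ for which $z:=D_{\Theta(x)}^{-1}x$ lies on the ellipsoid $z^{\mathsf T}\Gamma^{-1}z=1$. The function $\Theta$ is smooth away from the origin and grows at most linearly. Put $u^*(x):=-\frac12e_d^{\mathsf T}\Gamma^{-1}z$, and $\Theta(0):=u^*(0):=0$. By the first identity, there is $a>0$ such that
$$
\nabla\Theta(z)\cdot\bigl(Sz+e_du^*(z)\bigr)\le-a\qquad\text{on the ellipsoid.}
$$

Use the bounded input $u_t:=u^*(y_t)$. The gains commute with $D_\Theta$, so $u_t=u^*(\gamma_t\odot z)=u^*(z)+O(\delta_0)$. For $\theta:=\Theta(x_t)\ge1$,
$$
\Theta(x_{t+1})=\theta\,\Theta\Bigl(z+\theta^{-1}\bigl(Sz+e_d(\nu_tu_t+w_t^{(d)})\bigr)+O\bigl(\theta^{-2}(1+\|w_t\|)\bigr)\Bigr).
$$
The conditional mean increment of $\Theta(x_t)$ is therefore at most $-a+K\delta_0+K/\theta$. All increments, including those from $\theta<1$, are at most $K(1+\|w_t\|)$ in absolute value. For small $\delta_0$, Proposition 4.8 bounds every moment of $\Theta(x_t)$. Finally, $\|x\|\le K(1+\Theta(x)^d)$.

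*Part (c).* We adapt the zooming scheme of Brockett and Liberzon [2000]. Time is divided into epochs. An epoch with parameter $\ell\in\{\ell_1,2\ell_1,4\ell_1,\dots\}$ lasts $d\ell$ steps, and the first has $\ell=\ell_1$. Count time from the start of an epoch, and put
$$
z:=D_\ell^{-1}x_0,\qquad \omega:=\max_{j\le d}\Bigl|\sum_{s<j\ell}A^{j\ell-1-s}\bigl(w_s+\beta(\nu_s-1)u_s\bigr)\Bigr|_\ell .
$$
The scaled sums are martingale sums with subgaussian increments of size $K/\ell$. Hence, for each fixed $\lambda$, $\mathsf Ee^{\lambda\omega}\to1$ as $\ell\to\infty$, uniformly in the past.

Apply no input during the first $(d-1)\ell$ steps, and record $y^{(1)}$ at times $0,\ell,\dots,(d-1)\ell$. We have $\ell^{-d}c_1D_\ell\to(c_1e_1)e_1^{\mathsf T}$, and the rows $e_1^{\mathsf T}e^{jS}$, $0\le j<d$, are linearly independent. For large $\ell_1$, inverting the noiseless relation therefore gives an estimate $\hat z$ with $\|\hat z-z\|\le K(\delta_0\|z\|+\omega)$. The epoch ends in one of two ways.

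- If $\|\hat z\|\le1$, steer the predicted state to zero during the last $\ell$ steps, using Lemma 4.1. These inputs are bounded by a constant. Set $\ell':=\max\{\ell/2,\ell_1\}$.
- Otherwise apply no input, and set $\ell':=L\ell$, where $L$ is a large power of two.

Let $z'$ be the scaled state at the start of the next epoch. For small $\delta_0$ and large $L$, in both cases,
$$
\|z'\|\le\tfrac12\|z\|+K\omega,\qquad \ell'\le\max\{\ell/2,\ell_1\}\,(2L)^{2\|z\|+K\omega}.
$$
Thus $W:=\ell\,(2L)^{8\|z\|}$ satisfies $W'\le\frac12\max\{W,16\ell_1\}e^{K\omega}$. Let $n:=2d+2$. For large $\ell_1$, the conditional mean of $(W')^n$ is at most $2^{1-n}\max\{W,16\ell_1\}^n$.

Start a new excursion at time $0$ and at every epoch with $W\le16\ell_1$. Let $Y$ be the sum of $W$ over the epochs of an excursion. By Minkowski's inequality, the conditional $n$th moment of $Y$ is bounded by a constant depending on $\bar x$. The excursion lasts at most $dY$ steps. Given the start of an epoch, (4.1) bounds the second moment of the state throughout that epoch by $KW^{2d}$. Summing over the starting time of the excursion that contains $t$, we obtain
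$$
\mathsf E\|x_t\|^2\le K\sum_{s\le t}\mathsf E\bigl[Y^{2d};\ \text{an excursion starts at }s,\ dY>t-s\bigr]\le K\sum_{s\le t}(1+t-s)^{-2},
$$
with $K$ depending on $\bar x$. The right side is bounded in $t$. ∎
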